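# Maximal Subdifferentials of Prescribed Shape on Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that on every Banach space $X$, each nonempty weak* compact convex set $C\subset X^*$ is, at all points, both the Clarke and the approximate subdifferential of a single Lipschitz function. More generally, $x\mapsto C+k(x)D$ is both subdifferentials of a locally Lipschitz function, provided $D$ is a symmetric weak* compact convex set and $k$ is the upper envelope of a nonnegative, locally bounded function that is lower semicontinuous for the support seminorm of $D$. The case $C=\{0\}$, $D=B_{X^*}$ recovers a theorem of Borwein, Vanderwerff and Wang, and frees its approximate version from both smoothness and weak* separability. We also show that every equi-locally Lipschitz family on $X$ generates a Clarke subdifferential if and only if $X$ is separable, and that adding a ball of positive radius removes this restriction.

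**AMS subject classification:** Primary 49J52. Secondary 46B26, 54A25, 54E52.

**Key words:** Lipschitz function, Clarke subdifferential, approximate subdifferential, nonseparable Banach space, porosity, free sequence.

## 1 Introduction

In what follows $X$ is an arbitrary real Banach space. Borwein and Wang [4] proved that on a separable space the generic nonexpansive function has the whole dual ball as its Clarke subdifferential. Borwein, Moors and Wang [2] extended this to all Banach spaces. They also showed that, for separable $X$, the ball may be replaced by any nonempty weak* compact convex set.

Borwein, Vanderwerff and Wang then let the radius vary. Their main result [3, Theorem 5.4] says that $k(x)B_{X^*}$ is a Clarke subdifferential whenever $k\ge0$ is topologically robust upper semicontinuous. They reach the same conclusion for the approximate subdifferential when $X$ has a Gâteaux smooth renorm and $B_{X^*}$ is weak* separable [3, Theorem 5.6]. On general spaces, the maps treated in [3] are built from balls and countably many minimal subdifferentials [3, Theorem 6.4]. This leads to the following question.

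> Can the dual ball be replaced by other convex sets, for both subdifferentials, with no assumption on the space?

We answer it in three steps.

- Every nonempty weak* compact convex $C\subset X^*$ is a constant Clarke and approximate subdifferential (Theorem 4.2).
- Our main result, Theorem 5.2, realizes $C+k(x)D$ in both senses. Here $D$ is weak* compact, convex and symmetric, and $k$ is the upper envelope of a locally bounded $l\ge0$ that is lower semicontinuous for the seminorm $\sigma_D$. This contains Theorems 4.5, 5.4 and 5.6 of [3].
- The shape may vary too. For instance, every Hausdorff continuous field of weak* compact convex neighborhoods of $0$ is realized (Corollary 5.5).

In each case the exceptional functions form a σ-porous set. For the Clarke subdifferential of nonexpansive functions on separable spaces, this refinement is due to Borwein and Wang [5].

The difficulty is that a category argument handles only countably many functionals, while $C$ need not be weak* separable. For a ball, [3] overcomes this with cones supported on disjoint balls. For general $C$, there may be no nonzero function of bounded support with subgradients in $C$. We use instead a lattice construction that merges uncountably many functions into countably many.

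Later work on large subdifferentials includes [7, 8], both set in finite dimensions. We know of no earlier proof of Theorem 4.2 for all Banach spaces. We do not attempt to describe all possible radii $k$. Wójcicki [15, Example 5.4] showed that the indicator of the square of a fat Cantor set is not a local Lipschitz-constant function on the plane. So the robust upper semicontinuity considered in [3] is not sufficient.

Our terminology is as follows.

**Notation:** Open and closed balls are written $B_\delta(x)$ and $B_\delta[x]$. Elements of $X^*$ are regarded as functions on $X$. For a nonempty bounded $A\subset X^*$ put
$$\sigma_A(x):=\sup_{c\in A}\langle c,x\rangle,\qquad \iota_A(x):=\inf_{c\in A}\langle c,x\rangle .$$
The middle one of three numbers is $\operatorname{med}(a,b,c)$. Unless stated otherwise, $X^*$ carries the weak* topology. The least cardinality of a dense subset of $C$ is $\operatorname{dens}C$.

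**Envelopes and cuscos:** The upper and lower semicontinuous envelopes of $k$ in the norm topology are $\operatorname{usc}(k)$ and $\operatorname{lsc}(k)$. By [3, Proposition 2.1], a real-valued $k$ is *topologically robust usc* exactly when $k=\operatorname{usc}(\operatorname{lsc}(k))$.

A *weak\* cusco* is a norm-to-weak* upper semicontinuous map $T:X\to2^{X^*}$ with nonempty weak* compact convex values. Such a map is locally bounded, and $\sigma_{T(\cdot)}(v)$ is usc for each $v$. The smallest weak* cusco containing a locally bounded, nonempty-valued map $\Omega$ is $\operatorname{CSC}(\Omega)$.

**Subdifferentials:** For locally Lipschitz $f$, let $f^0$ and $\partial_cf$ be the Clarke derivative and subdifferential [6]. Let $\partial_af$ be Ioffe's approximate subdifferential. We need only the following properties, valid in every Banach space [11].

- **(A1)** The graph of $\partial_af$ is norm × weak* closed, and $\partial_cf(x)=\overline{\operatorname{co}}^{\,w^*}\partial_af(x)$.
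- **(A2)** If $\varphi$ is convex and continuous and $f+\varphi$ has a local minimum at $u$, then $0\in\partial_af(u)+\partial\varphi(u)$.

**Setup:** Following [2, 3], for a weak* cusco $T$ we use the complete metric space
$$\mathcal X_T:=\{f:X\to\mathbb R \text{ locally Lipschitz}:\ \partial_cf(x)\subset T(x)\text{ for all }x\},$$
with $\rho(f,g):=\min\{1,\sup|f-g|\}$. We write $\mathcal X_C$ when $T\equiv C$.

A set is *porous* if, for some $\lambda>0$, every ball of sufficiently small radius $r$ contains a ball of radius $\lambda r$ that misses the set. Countable unions of porous sets are *σ-porous*, and they are meager. Adapting a term from [5], we call $T$ *staunchly realized* if $\mathcal X_T\neq\emptyset$ and
$$\partial_af(x)=\partial_cf(x)=T(x)\quad\text{for all }x\in X$$
holds for every $f\in\mathcal X_T$ outside a σ-porous set. By Baire's theorem such functions then exist.

Section 2 reduces the problem to finding a suitable countable family of functions. Section 3 develops the merging construction. Constant maps are treated in Section 4 and variable maps in Section 5. Section 6 examines the limits of these results.

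## 2 Properties of the space $\mathcal X_T$

**Lemma 2.1.** *Let $T$ be a weak\* cusco. A function $f:X\to\mathbb R$ belongs to $\mathcal X_T$ if and only if*
$$f(y)-f(x)\le L_T(x,y):=\int_0^1\sigma_{T(x+t(y-x))}(y-x)\,dt\qquad(x,y\in X).\tag{1}$$
*Hence $\mathcal X_T$ is convex and stable under adding constants. The supremum or infimum of a nonempty subfamily belongs to $\mathcal X_T$ as soon as it is finite at one point.*

**Proof.** If $f\in\mathcal X_T$, integrating the derivative of $f$ along $[x,y]$ gives (1). Conversely, (1) and the local boundedness of $T$ make $f$ locally Lipschitz. The upper semicontinuity of $\sigma_{T(\cdot)}(v)$ then gives $f^0(x;v)\le\sigma_{T(x)}(v)$. The stated operations preserve (1). □

In particular, $\mathcal X_T$ is stable under medians.

We say that a family $H$ of functions *copies* $g$ at $x$ if $g-h$ is constant near $x$ for some $h\in H$. It *reproduces* a family $G$ if it copies each $g\in G$ at a dense set of points. These sets of points are open, so reproduction is transitive.

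The next result adapts the flattening argument of [2] and [3, Theorem 5.1].

**Proposition 2.2.** *Let $T$ be a weak\* cusco and let $H\subset\mathcal X_T$ be countable. For all $f\in\mathcal X_T$ outside a σ-porous set, $x^*\in\partial_af(x)$ whenever $H$ copies the functional $x^*$ at $x$.*

**Proof.** It suffices to treat $H=\{h\}$. For $t\in\mathbb Q$ and $n\ge2$, let $O_{t,n}$ be the union of the open balls of radius $r/n$ centered at
$$f_1:=\operatorname{med}(f_0-r,\ h+t,\ f_0+r),\qquad f_0\in\mathcal X_T,\quad 0<r<1/n .$$
Each such ball lies in the ball of radius $2r$ about $f_0$. So the complement of $O_{t,n}$ is porous.

Let $f$ belong to every $O_{t,n}$, let $h-x^*$ be constant near $x$, and let $\epsilon>0$. Choose $0<\delta<\epsilon$ and $M\ge1$ such that on $B_{2\delta}(x)$ the function $h-x^*$ is constant and all members of $\mathcal X_T$ are $M$-Lipschitz. We claim that $f-h+\epsilon\|\cdot-u\|$ has a local minimum at $u$ for some $u\in B_{2\delta}(x)$.

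If $f-h$ is constant on $B_\delta(x)$, take $u=x$. Otherwise choose $y_1,y_2\in B_\delta(x)$, $t\in\mathbb Q$ and $n>\max\{2,1/\delta,4M/\epsilon\}$ with
$$(f-h)(y_1)+2/n<t<(f-h)(y_2)-2/n .$$
Let $f_0,r,f_1$ witness $f\in O_{t,n}$. Since $|f-f_0|<2/n$, the function $f_0-h$ takes the value $t$ at some $z\in[y_1,y_2]$. On $B:=B_{r/(2M)}[z]\subset B_{2\delta}(x)$ we have $|f_0-h-t|\le r$. Therefore $f_1=h+t$ and $|f-h-t|<r/n$ on $B$.

Ekeland's principle gives $u\in B$ that minimizes $f-h+\epsilon\|\cdot-u\|$ over $B$ and satisfies
$$\epsilon\|u-z\|\le(f-h)(z)-(f-h)(u)<2r/n .$$
Thus $\|u-z\|<r/(2M)$, and the claim follows.

By (A2), $x^*\in\partial_af(u)+\epsilon B_{X^*}$. Letting $\epsilon\downarrow0$ and using (A1) gives $x^*\in\partial_af(x)$. □

## 3 Merging uncountably many functions

In this section $C\subset X^*$ is nonempty, weak* compact and convex, with norm diameter at most $1$. By Lemma 2.1, $\sigma_A$ and $\iota_A$ belong to $\mathcal X_C$ for every nonempty $A\subset C$.

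Our first lemma uses a chain of subsets of $C$ to switch between functions.

**Lemma 3.1.** *Let $\emptyset\ne A_i\subset A_i^+\subset C$ and $g_i\in\mathcal X_C$ for $i\in I$. Suppose that for $i\neq j$, either $A_i^+\subset A_j$ or $A_j^+\subset A_i$. Then there is a countable $H\subset\mathcal X_C$ that copies each $g_i$ at every $y$ satisfying*
$$\sigma_{A_i}(y)<\sigma_{A_i^+}(y)\quad\text{and}\quad\iota_{A_i^+}(y)<\iota_{A_i}(y).\tag{2}$$

**Proof.** For $q,r,t\in\mathbb Q$ put
$$h_{q,r,t}:=\sup_{j\in I}\ \min\{\sigma_{A_j^+}-q,\ \ \iota_{A_j}-r,\ \ g_j-t\}.$$
This function is at most $\sigma_C-q$, so it belongs to $\mathcal X_C$.

Suppose (2) holds. Choose rationals $q,r$ with $\sigma_{A_i}(y)<q<\sigma_{A_i^+}(y)$ and $\iota_{A_i^+}(y)<r<\iota_{A_i}(y)$. The continuous functions
$$m^-:=\max\{\sigma_{A_i}-q,\ \iota_{A_i^+}-r\},\qquad m^+:=\min\{\sigma_{A_i^+}-q,\ \iota_{A_i}-r\}$$
satisfy $m^-(y)<0<m^+(y)$. Choose $t\in\mathbb Q$ so that $m^-<g_i-t<m^+$ near $y$. There the $i$-th term of the supremum equals $g_i-t$.

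Now let $j\ne i$. If $A_j^+\subset A_i$, the $j$-th term is at most $\sigma_{A_i}-q$. If $A_i^+\subset A_j$, it is at most $\iota_{A_i^+}-r$. In both cases it is at most $m^-$. Hence $h_{q,r,t}=g_i-t$ near $y$. □

For the rest of this section $\kappa$ is a regular uncountable cardinal, and all sequences are indexed by $\kappa$. A *tail* is a final segment of a sequence.

A sequence $s=(c_\alpha)$ in $C$ is *right separated with gap* $\eta\in(0,1]$ if there are $w_\alpha\in B_X$ with
$$\langle c_\alpha-c_\beta,w_\alpha\rangle\ge\eta\quad\text{for all }\beta>\alpha .$$
It is *left separated with gap* $\eta$ if this holds for all $\beta<\alpha$ instead. Convexly separated families of this kind are studied in [10].

We call $s$ *$\eta$-admissible* in either of two cases:

- it is right separated with gap $\eta$;
- it is left separated with gap $\eta$, and all its tails have the same closed convex hull.

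Put
$$\operatorname{osc}_s(x):=\inf_{\delta<\kappa}\ \sup_{\alpha,\beta\ge\delta}\langle c_\alpha-c_\beta,x\rangle .$$

The next proof perturbs $x$ so as to create a new maximum and a new minimum at once. This device was suggested by the construction of pairwise incomparable elements in Boolean algebras by Baumgartner and Komjáth [1].

**Lemma 3.2.** *Let $s$ be $\eta$-admissible, and let $G\subset\mathcal X_C$ be nonempty with $|G|\le\kappa$. There is a countable $H\subset\mathcal X_C$ with the following property. Whenever $\operatorname{osc}_s(x)<\epsilon\eta^2/4$, each $g\in G$ is copied by $H$ at some point of $B_{2\epsilon}[x]$.*

**Proof.** Put $\theta:=\eta^2/4$. For $0<\alpha<\kappa$ choose $\alpha'>\alpha$ with
$$\langle c_{\alpha'},w_\alpha\rangle\le\inf_{\beta>\alpha}\langle c_\beta,w_\alpha\rangle+\theta .$$
In the left separated case, admissibility makes this infimum equal to the infimum over all $\beta<\kappa$.

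Let $J_\alpha:=\{\beta:\beta>\alpha'\}$ in the right separated case, and $J_\alpha:=\{\beta:\beta<\alpha\}$ in the left separated case. Set $u_\alpha:=w_\alpha-\frac\eta2w_{\alpha'}$, so that $\|u_\alpha\|\le2$. For $\beta\in J_\alpha$ we have, in both cases,
$$\langle c_\alpha-c_\beta,u_\alpha\rangle\ge\eta-\tfrac\eta2\ge\theta,\qquad
\langle c_\beta-c_{\alpha'},u_\alpha\rangle\ge-\theta+\tfrac{\eta^2}2=\theta.\tag{3}$$

By regularity there is an unbounded $I\subset\kappa\setminus\{0\}$ such that $\alpha'<\gamma$ whenever $\alpha<\gamma$ both lie in $I$. For $\alpha\in I$ put
$$A_\alpha:=\{c_\beta:\beta\in J_\alpha\},\qquad A_\alpha^+:=A_\alpha\cup\{c_\alpha,c_{\alpha'}\}.$$
For $\alpha<\gamma$ in $I$ we have $A_\gamma^+\subset A_\alpha$ in the right separated case, and $A_\alpha^+\subset A_\gamma$ in the left separated case. List $G$ as $(g_\alpha)_{\alpha\in I}$, with each member occurring unboundedly often. Let $H$ be given by Lemma 3.1.

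Suppose $\operatorname{osc}_s(x)<\epsilon\theta$. Choose $\delta<\kappa$ with
$$\omega:=\sup_{\alpha,\beta\ge\delta}\langle c_\alpha-c_\beta,x\rangle<\epsilon\theta .$$
In the left separated case we can and do take $\delta=0$. Given $g\in G$, pick $\alpha\in I$ with $\alpha\ge\delta$ and $g_\alpha=g$, and put $y:=x+\epsilon u_\alpha$. By (3), for all $\beta\in J_\alpha$,
$$\langle c_\alpha-c_\beta,y\rangle\ge\epsilon\theta-\omega>0,\qquad\langle c_\beta-c_{\alpha'},y\rangle\ge\epsilon\theta-\omega>0 .$$
So (2) holds, and $H$ copies $g$ at $y$. □

To make the oscillation small at every point, we need two results from general topology. A *local π-base* at $z$ is a family of nonempty open sets such that each neighborhood of $z$ contains one of them. A sequence $(z_\alpha)$ is *free* if, for each $\beta$, the sets $\{z_\alpha:\alpha<\beta\}$ and $\{z_\alpha:\alpha\ge\beta\}$ have disjoint closures. Let $K$ be a nonempty compact Hausdorff space.

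- **(T1)** (Shapirovskiĭ [14]; see [12, 3.18].) If no point of $K$ has a local π-base of cardinality less than $\kappa$, then $K$ maps continuously onto $[0,1]^\kappa$.
- **(T2)** (Juhász and Szentmiklóssy [13].) If $K$ contains a free sequence of length $\kappa$, then it contains a convergent one.

The indicators of the intervals $[0,\alpha]$ form a free sequence in $[0,1]^\kappa$. Any choice of preimages under a continuous surjection is again free, and free sequences are injective. We thus obtain a dichotomy.

- **(T)** Either some point of $K$ has a local π-base of cardinality less than $\kappa$, or $K$ contains a convergent sequence of length $\kappa$ whose terms all differ from its limit.

**Lemma 3.3.** *Suppose $\kappa\le\operatorname{dens}C$. There are $\eta\in(0,1]$ and a family $\mathcal S$ of $\eta$-admissible sequences, with $|\mathcal S|<\kappa$, such that $\inf_{s\in\mathcal S}\operatorname{osc}_s(x)=0$ for every $x\in X$.*

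**Proof.** For a sequence $(c_\alpha)$ in $C$, let $D_\delta$ be the closed convex hull of $\{c_\alpha:\alpha\ge\delta\}$. We first observe:

$(*)$ *If $(D_\delta)$ is not eventually constant, then $(c_\alpha)$ has a right separated subsequence.*

Indeed, for each $\delta$ there are $\gamma>\alpha\ge\delta$ with $c_\alpha\notin D_\gamma$. Separation gives $w\in B_X$ and $n\in\mathbb N$ with $\langle c_\alpha-c_\beta,w\rangle\ge1/n$ for all $\beta\ge\gamma$. Repeat this $\kappa$ times, always taking $\delta$ above the ordinals $\gamma$ already used. One value of $n$ occurs $\kappa$ times, which proves $(*)$.

*Case 1: $C$ contains a sequence $c_\alpha\to c$ with every $c_\alpha\ne c$.* Then $\bigcap_\delta D_\delta=\{c\}$, while no $D_\delta$ equals $\{c\}$. By $(*)$ there is a right separated subsequence $s$. It converges, so $\operatorname{osc}_s\equiv0$. Take $\mathcal S=\{s\}$.

*Case 2: $C$ contains no such sequence.* If $C$ contains a right separated sequence, let $(c_\alpha)$ be one. If not, let $(c_\alpha)$ be left separated.

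A left separated sequence exists for the following reason. The closed convex hull of fewer than $\kappa$ points has density less than $\kappa$, so it is not all of $C$. We may therefore choose each term outside the closed convex hull of its predecessors, separate it from that hull, and pass to a subsequence with a uniform gap.

In either event let $\eta$ be the gap, and put
$$K:=\bigcap_{\delta<\kappa}\overline{\{c_\alpha:\alpha\ge\delta\}} .$$
This set is nonempty and compact. By (T), some $z\in K$ has a local π-base $\mathcal V$ in $K$ with $|\mathcal V|<\kappa$.

For $V\in\mathcal V$ choose an open set $W$ with $W\cap K\ne\emptyset$ and $\overline W\cap K\subset V$. The terms $c_\alpha$ lying in $W$ form a subsequence $s_V$ of length $\kappa$, separated with the same gap $\eta$. In the left separated case, $C$ has no right separated sequence. So $(*)$ shows that $s_V$ becomes admissible after deleting an initial segment, and we delete one. Put $\mathcal S:=\{s_V:V\in\mathcal V\}$.

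Given $x$ and $\epsilon>0$, the open set $N:=\{c:|\langle c-z,x\rangle|<\epsilon\}$ contains some $V\in\mathcal V$. The intersection of the closures of the tails of $s_V$ lies in $\overline W\cap K\subset N$. By compactness, some tail of $s_V$ lies in $N$. Hence $\operatorname{osc}_{s_V}(x)\le2\epsilon$. □

## 4 Constant subdifferentials in arbitrary Banach spaces

The three lemmas combine to give a reduction to countable families.

**Theorem 4.1.** *Let $C\subset X^*$ be nonempty, weak\* compact and convex. Every $G\subset\mathcal X_C$ with $|G|\le\operatorname{dens}C$ is reproduced by a countable subfamily of $\mathcal X_C$.*

**Proof.** After scaling, $C$ has norm diameter at most $1$. Suppose $G$ is a counterexample of least cardinality $\kappa$. Then $\kappa$ is uncountable. By minimality and transitivity, it suffices to reproduce $G$ by a subfamily of $\mathcal X_C$ of cardinality less than $\kappa$.

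If $\kappa$ is singular, write $G$ as a union of $\operatorname{cf}\kappa$ families, each of cardinality less than $\kappa$. Each of them is reproduced by a countable family. The union of these countable families reproduces $G$ and has cardinality less than $\kappa$.

If $\kappa$ is regular, take $\eta$ and $\mathcal S$ from Lemma 3.3. For $s\in\mathcal S$ let $H_s$ be the countable family of Lemma 3.2. Then $H:=\bigcup_{s\in\mathcal S}H_s$ has cardinality less than $\kappa$. For every $x$ and $\epsilon>0$, some $s\in\mathcal S$ has $\operatorname{osc}_s(x)<\epsilon\eta^2/4$. So $H$ copies each member of $G$ at a point within $2\epsilon$ of $x$, and $H$ reproduces $G$. □

**Theorem 4.2.** *Let $X$ be any Banach space and let $C\subset X^*$ be nonempty, weak\* compact and convex. Then the constant map $C$ is staunchly realized. In particular, some Lipschitz function $f$ satisfies $\partial_af(x)=\partial_cf(x)=C$ for all $x\in X$.*

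**Proof.** Choose a dense set $E\subset C$ with $|E|=\operatorname{dens}C$. Since $E\subset\mathcal X_C$, Theorem 4.1 gives a countable $H\subset\mathcal X_C$ that reproduces $E$. For $f$ outside the σ-porous set of Proposition 2.2, each $c\in E$ belongs to $\partial_af(x)$ for a dense set of $x$. By (A1), $C\subset\partial_af(x)\subset\partial_cf(x)\subset C$ for all $x$. □

**Example 4.3.** Let $K$ be any nonempty compact Hausdorff space. Some Lipschitz function on $C(K)$ has, at every point, both subdifferentials equal to the set of Radon probability measures on $K$. By (1), this function preserves order and commutes with the addition of constants.

## 5 Subdifferentials equal to $C+k(x)D$

We now localize Theorem 4.1. Let $T$ be a weak* cusco and $g\in\mathcal X_T$. Call a set $U\subset X$ *$g$-flexible* if $U=\{b>0\}$ for some function $b$ with $g+b\in\mathcal X_T$ and $g-b\in\mathcal X_T$. Taking $b\equiv1$ shows that $X$ is flexible. Put
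$$T_U:=\bigcap_{y\in U}T(y),\qquad \operatorname{LSC}_g(T)(x):=\bigcup\{T_U:\ x\in U,\ U\text{ is }g\text{-flexible}\}.$$
This map plays the role that $\operatorname{lsc}(k)$ plays for a scalar function.

**Theorem 5.1.** *Let $T$ be a weak\* cusco and $g\in\mathcal X_T$. For all $f\in\mathcal X_T$ outside a σ-porous set,*
$$\operatorname{LSC}_g(T)(x)\subset\partial_af(x)\quad\text{for all }x\in X .$$
*Consequently, $T$ is staunchly realized if the graph of $\operatorname{LSC}_g(T)$ is norm × weak\* dense in the graph of $T$.*

**Proof.** By (1), $g\pm b\in\mathcal X_T$ if and only if
$$|b(y)-b(x)|\le L_T(x,y)-g(y)+g(x)\quad\text{for all }x,y .$$
Let $d(x,y)$ be the supremum of $|b(y)-b(x)|$ over all such $b$. Then $d$ is a continuous pseudometric, and $g\pm b\in\mathcal X_T$ exactly when $b$ is $d$-nonexpansive. In particular, flexible sets are $d$-open.

By Stone's theorem [9, Section 4.4], applied to the metric quotient, the topology of $d$ has a base $\bigcup_{n\in\mathbb N}\mathcal U_n$ in which each $\mathcal U_n$ consists of pairwise disjoint nonempty sets. Discard those $U$ for which $T_U=\emptyset$.

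For each remaining $U$, the set $T_U$ is weak* compact and convex. Theorem 4.1 gives functions $h_{U,m}\in\mathcal X_{T_U}$, $m\in\mathbb N$, that reproduce a dense subset $E_U$ of $T_U$. For rational $\epsilon\in(0,1)$ put
$$b_{U,\epsilon}:=\big(\min\{1,\operatorname{dist}_d(\cdot,X\setminus U)\}-\epsilon\big)^+,$$
where the distance to the empty set is $+\infty$. For $n,m\in\mathbb N$ and $t\in\mathbb Q$ define
$$h_{n,m,t,\epsilon}:=\begin{cases}\operatorname{med}(g-b_{U,\epsilon},\ h_{U,m}+t,\ g+b_{U,\epsilon})&\text{on }U\in\mathcal U_n,\\ g&\text{off }\bigcup\mathcal U_n.\end{cases}$$

This function belongs to $\mathcal X_T$. Indeed, on the open set $U$ it is the median of three functions whose Clarke subdifferentials lie in $T$ there. Clarke's rule for maxima and minima shows that its own subdifferential does too. If $x\notin\bigcup\mathcal U_n$, the function equals $g$ on the neighborhood $\{y:d(x,y)<\epsilon\}$ of $x$.

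Let $H$ be the countable family of all these functions. Suppose $y\in U\in\mathcal U_n$ and $m\in\mathbb N$. Choose $\epsilon$ with $b_{U,\epsilon}(y)>0$, and then $t$ with
$$|h_{U,m}(y)+t-g(y)|<b_{U,\epsilon}(y).$$
Then $h_{n,m,t,\epsilon}=h_{U,m}+t$ near $y$. Hence $H$ copies each member of $E_U$ at a dense subset of $U$.

By Proposition 2.2 and (A1), for all $f$ outside a σ-porous set we have $T_U\subset\partial_af(y)$ for every basic set $U$ and every $y\in U$. If $y$ lies in a flexible set $U'$, choose a basic $U$ with $y\in U\subset U'$. Then $T_{U'}\subset T_U\subset\partial_af(y)$. The last assertion follows from (A1). □

Our main result follows.

**Theorem 5.2.** *Let $X$ be any Banach space. Let $C,D\subset X^*$ be nonempty, weak\* compact and convex, with $D=-D$. Let $l:X\to[0,\infty)$ be locally bounded and lower semicontinuous for the seminorm $\sigma_D$, and put $k:=\operatorname{usc}(l)$. Then*
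$$T(x):=C+k(x)D$$
*is staunchly realized. In particular, $T$ is both the Clarke and the approximate subdifferential of a locally Lipschitz function.*

**Proof.** The map $T$ is locally bounded, and $\sigma_{T(x)}(v)=\sigma_C(v)+k(x)\sigma_D(v)$ is usc in $x$. So $T$ is a weak* cusco. Any $g\in C$ belongs to $\mathcal X_T$; fix one. Since $X$ is flexible, $C\subset\operatorname{LSC}_g(T)(x)$ for all $x$.

For $a>0$, the set $U_a:=\{l>a\}$ is $\sigma_D$-open. Hence $U_a=\{b>0\}$ for
$$b:=a\min\{1,\operatorname{dist}_{\sigma_D}(\cdot,X\setminus U_a)\}.$$
We have $\partial_c(\pm b)\subset aD$ everywhere. On the norm closure of $U_a$ we have $k\ge a$, and off that closure $b$ is locally zero. Thus $g\pm b\in\mathcal X_T$, and $U_a$ is flexible. It follows that
$$C+aD\subset\operatorname{LSC}_g(T)(y)\quad\text{for }y\in U_a .$$

If $0<a<k(x)$, then $x$ lies in the norm closure of $U_a$. So $\{x\}\times(C+aD)$ lies in the closure of the graph of $\operatorname{LSC}_g(T)$. Let $a\uparrow k(x)$ and apply Theorem 5.1. □

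Taking $D=B_{X^*}$ and $l=\operatorname{lsc}(k)$ gives the following.

**Corollary 5.3.** *Let $X$ be any Banach space, let $k:X\to[0,\infty)$ be topologically robust usc, and let $C\subset X^*$ be nonempty, weak\* compact and convex. Then $C+k(x)B_{X^*}$ is staunchly realized. In particular, $k(x)B_{X^*}$ is simultaneously an approximate and a Clarke subdifferential.*

Theorem 5.1 also covers maps whose shape changes from point to point.

**Theorem 5.4.** *Let $T$ be a weak\* cusco whose graph is the norm × weak\* closure of its norm × norm interior. Suppose there are $g\in\mathcal X_T$ and an lsc function $l\ge0$, positive on a dense set, with*
$$\partial_cg(x)+l(x)B_{X^*}\subset T(x)\quad\text{for all }x .$$
*Then $T$ is staunchly realized.*

**Proof.** Let $(x,x^*)$ be an interior point of the graph with $l(x)>0$. Such points are dense in the graph. Choose $a,\delta>0$ so that $l(y)\ge a$ and $x^*\in T(y)$ for $y\in B_\delta[x]$. The function $b:=a(\delta-\|\cdot-x\|)^+$ shows that $B_\delta(x)$ is $g$-flexible. Hence $x^*\in\operatorname{LSC}_g(T)(x)$, and Theorem 5.1 applies. □

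**Corollary 5.5.** *Suppose each $T(x)$ is weak\* compact and convex, with $0$ in its norm interior. If $T$ is continuous for the Hausdorff metric of the dual norm, then $T$ is staunchly realized.*

**Proof.** The map $T$ is a weak* cusco. Suppose $x^*+2\delta B_{X^*}\subset T(x)$. Comparing support functions gives $x^*+\delta B_{X^*}\subset T(y)$ for $y$ near $x$. So $(x,x^*)$ is interior to the graph, and such points are dense in it. Apply Theorem 5.4 with $g=0$ and the positive continuous function $l(x):=\inf_{\|v\|=1}\sigma_{T(x)}(v)$. □

## 6 Sharpness and uncountable families

For $C=\{0\}$ and bounded, uniformly continuous radii, the hypothesis of Theorem 5.2 is also necessary.

**Proposition 6.1.** *Let $D\ne\{0\}$ be nonempty, weak\* compact, convex and symmetric. Let $k:X\to[0,\infty)$ be bounded and uniformly continuous. The following are equivalent:*

*(i) $kD$ is a Clarke subdifferential;*

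*(ii) $kD$ is staunchly realized;*

*(iii) $k$ is lower semicontinuous for $\sigma_D$.*

**Proof.** Theorem 5.2 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is clear. Suppose $\partial_cf=kD$. By (1), $f$ is Lipschitz for $\sigma_D$.

Fix $x$, $\epsilon>0$ and $v$ with $\sigma_D(v)=1$. Choose $\delta>0$ so that $k$ varies by less than $\epsilon$ on each ball of radius $\delta$. Since $f^0(x;v)=k(x)$, some segment $[y,y+tv]\subset B_\delta(x)$ with $t>0$ satisfies
$$f(y+tv)-f(y)>t(k(x)-\epsilon).$$
When $\sigma_D(z)$ is small, this inequality persists with $y+z$ in place of $y$. By (1), $k>k(x)-\epsilon$ at some point of the translated segment. That segment lies in $B_\delta(x+z)$, so $k(x+z)>k(x)-2\epsilon$. □

On a separable space, the cusco generated by any equi-locally Lipschitz family is a Clarke subdifferential, by [3, Lemma 4.2 and Proposition 4.3]. One might hope to derive Theorem 4.2 from a nonseparable version of this fact. Part (i) below shows that no such version exists. Part (ii) removes countability and minimality from [3, Theorem 6.4] when the radius is positive.

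**Theorem 6.2.** *For a nonempty equi-locally Lipschitz family $\mathcal F$ on $X$, put $\Omega_{\mathcal F}(x):=\bigcup_{u\in\mathcal F}\partial_cu(x)$.*

*(i) The map $\operatorname{CSC}(\Omega_{\mathcal F})$ is a Clarke subdifferential for every such family if and only if $X$ is separable.*

*(ii) On every Banach space, $\operatorname{CSC}(\Omega_{\mathcal F}+lB_{X^*})$ is a Clarke subdifferential for every such family and every locally bounded lsc function $l:X\to(0,\infty)$.*

**Proof.** (i) The separable case was just quoted, so let $X$ be nonseparable. Choose unit vectors $e_\alpha$, $\alpha<\omega_1$, each at distance at least $1/2$ from the span of its predecessors. Removing the highest index repeatedly gives, for any four distinct indices,
$$\sum_j|\lambda_j|\le80\Big\|\sum_j\lambda_je_{\alpha_j}\Big\| .\tag{4}$$

Put $\delta:=10^{-4}$. For $\alpha<\beta$, let $N_{\alpha\beta}$ be the open $\delta$-neighborhood of $[e_\alpha,e_\beta]$. Let $\varphi_{\alpha\beta}$ be a $2$-Lipschitz affine function equal to $0$ at $e_\alpha$ and to $1$ at $e_\beta$. Let $\chi_\gamma$ be the indicator of $\{\xi:\xi>\gamma\}$, and define
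$$u_\gamma:=\chi_\gamma(\alpha)+\big(\chi_\gamma(\beta)-\chi_\gamma(\alpha)\big)\operatorname{med}(0,\,3\varphi_{\alpha\beta}-1,\,1)\quad\text{on }N_{\alpha\beta}.$$

Suppose $x$ and $x'$ lie in the neighborhoods of two different segments, and $\|x-x'\|<\delta$. Choose points of these segments within $\delta$ of $x$ and $x'$. By (4), their barycentric coordinates differ by less than $1/10$. So the segments share a vertex $e_\xi$, whose coordinate exceeds $9/10$ at both points. Both formulas then give $u_\gamma(x)=u_\gamma(x')=\chi_\gamma(\xi)$.

Hence each $u_\gamma$ is well defined and $1/\delta$-Lipschitz on $\bigcup N_{\alpha\beta}$. Extend it to $X$ with the same constant, and let $\mathcal F:=\{u_\gamma:\gamma<\omega_1\}$.

On $N_{\alpha\beta}$, the values of $\operatorname{CSC}(\Omega_{\mathcal F})$ lie in $[0,3]\,\varphi_{\alpha\beta}'$. At the midpoint of the segment, the value contains $3\varphi_{\alpha\beta}'$, as $u_\alpha$ shows. Suppose $\partial_cf=\operatorname{CSC}(\Omega_{\mathcal F})$. By (1), on the convex set $N_{\alpha\beta}$ the function $f$ is a nondecreasing function of $\varphi_{\alpha\beta}$. It is not constant near the midpoint, so $f(e_\alpha)<f(e_\beta)$. This gives a strictly increasing $\omega_1$-sequence of reals, which is impossible.

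(ii) Put $T:=\operatorname{CSC}(\Omega_{\mathcal F}+lB_{X^*})$. It suffices to find $f\in\mathcal X_T$ with
$$\partial_cu\subset\partial_cf\quad\text{for all }u\in\mathcal X_T .\tag{5}$$
To see this, let $u\in\mathcal F$, $0<a<l(x)$ and $v^*\in B_{X^*}$. Put $b:=a(\delta-\|\cdot-x\|)^+$ with $\delta$ small. The function $u+\operatorname{med}(-b,\,a\langle v^*,\cdot-x\rangle,\,b)$ lies in $\mathcal X_T$, and its subdifferential at $x$ is $\partial_cu(x)+av^*$. So (5) forces $\partial_cf=T$.

For separable $X$, (5) follows from (i) applied to the family $\mathcal X_T$. Assume therefore that $X$ has uncountable density $\kappa$, and fix $g\in\mathcal F$. Fix a base $\mathcal V$ of open balls and a dense subset $Z$ of the unit sphere, both of cardinality $\kappa$.

A *task* is a triple $\tau=(V,v,a)\in\mathcal V\times Z\times\mathbb Q$ such that $u_\tau^0(x;v)>a$ for some $u_\tau\in\mathcal X_T$ and some $x\in V$. A function $f$ *performs* $\tau$ if $f(z+sv)-f(z)>as$ for some segment $[z,z+sv]\subset V$ with $s>0$. Any $f\in\mathcal X_T$ that performs all tasks satisfies (5).

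For each task choose $y$ near $x$, a small $t\in(0,1)$, and a large integer $n$, called its *rank*, such that:

- the tube $Q_\tau:=[y,y+tv]+\frac2nB_X$ lies in $V$;
- on $Q_\tau$ we have $l\ge1/n$ and $T\subset nB_{X^*}$;
- $|(f-g)(w)-(f-g)(0)|\le n$ for all $w\in Q_\tau$ and $f\in\mathcal X_T$;
- $u_\tau(y'+tv)-u_\tau(y')>at+1/n$ for all $y'\in B_{1/n}[y]$.

The third condition can be met because of (1).

Well-order the tasks in type at most $\kappa$. We recursively choose segments $S_\tau=[y_\tau,y_\tau+tv]$ with $y_\tau\in B_{1/n}[y]$. At each stage, the span of $v$ and the earlier segments is not dense. By Riesz's lemma we can take $y_\tau$ at distance at least $1/(2n)$ from that span. Segments of rank $n$ are then at least $1/(2n)$ apart.

Fix $n$, $f_0\in\mathcal X_T$ and $\epsilon\in(0,1)$. Put $N:=n+1+|(f_0-g)(0)|$ and
$$f_1:=\operatorname{med}\big(f_0-\epsilon N,\ (1-\epsilon)f_0+\epsilon g,\ f_0+\epsilon N\big)\in\mathcal X_T .$$
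Near the tubes of rank $n$ we have $f_1=(1-\epsilon)f_0+\epsilon g$. So $\partial_cf_1+(\epsilon/n)B_{X^*}\subset T$ on these tubes.

Divide each $S_\tau$ of rank $n$ into $m$ equal pieces. One of them, $[z_\tau,z_\tau+sv]$ with $s=t/m$, satisfies
$$u_\tau(z_\tau+sv)-u_\tau(z_\tau)>as+\frac1{nm}.$$
Put
$$b_\tau:=\frac\epsilon n\Big(\frac1{8n}-\|\cdot-z_\tau\|\Big)^+ .$$
The supports of these functions lie in the tubes and are at least $1/(4n)$ apart, and $f_1\pm b_\tau\in\mathcal X_T$. On the support of each $b_\tau$, replace $f_1$ by
$$\operatorname{med}\big(f_1-b_\tau,\ \ u_\tau-u_\tau(z_\tau)+f_1(z_\tau),\ \ f_1+b_\tau\big).$$
This gives $f_2\in\mathcal X_T$ with $\rho(f_2,f_0)\le\epsilon(N+1)$.

On the selected piece, $u_\tau-f_1$ varies by at most $2n/m$, while $b_\tau\ge\frac\epsilon n(\frac1{8n}-\frac1m)$. For $m$ large, depending only on $n$ and $\epsilon$, the function $f_2-u_\tau$ is therefore constant on that piece. Hence every $f$ with $\rho(f,f_2)<1/(2nm)$ performs all tasks of rank $n$.

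Since $f_0$ and $\epsilon$ were arbitrary, the functions performing all tasks of rank $n$ contain a dense open subset of $\mathcal X_T$. Baire's theorem now yields an $f$ satisfying (5). □
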